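# The Exact Cost of Learning Ad Lift Under a Budget When Competitors Have Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the leading constant of the regret incurred by a budget-constrained advertiser that must learn advertising lift in second-price auctions. Competing bids may be correlated with a user's tendency to convert without the ad, and losing prices are hidden. We assume i.i.d. auctions, finitely many segments, a lift that does not vary with price within a segment, positive Lipschitz price densities and baselines, and interior optimal bids. The local asymptotic minimax regret over N auctions is then Γ√N, where Γ is the value of an explicit design problem. One algorithm attains this value at every such market. For strategies whose bids converge, the optimal constant can be larger by an arbitrary factor, and it has a closed form when lifts are unrestricted across segments. Both results extend to an objective that also penalizes errors in reported lifts.

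**Keywords:** bidding strategies, incrementality, selection bias, online knapsack problems, regret lower bounds

Advertisers spend tens of billions of dollars each year in real-time bidding (RTB) auctions without directly observing what they buy. An impression is worth the change it causes in the probability of conversion, known as its lift. This change is hard to measure because competitors bid on information the advertiser lacks. Users in lost auctions may therefore differ systematically from users in won auctions.

Tunuguntla and Hoban (2021) propose bidding value divided by a learned multiplier. For known values, they report convergence of the multiplier and regret O(√(N log N)). They then add Thompson sampling to learn lifts, evaluate the combination by simulation, and argue that the resulting variation in bids mitigates selection bias. They also stress that private information is common and that only winners see prices. Their conversion model, however, does not let outcomes depend on the competing bid.

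We ask how well any strategy can perform once it does, and we answer with matching upper and lower bounds, including the constant. The bounds hold for the smooth, finite-segment markets defined below. They concern the worst case over an arbitrarily small neighborhood of a market, as N grows.

The answer is simplest for strategies whose bids converge. With lifts unrestricted across segments, their optimal regret is asymptotically

$$\sum_k\sqrt{(1-s_k)\,N_k^{\rm lost}\,q_k(1-q_k)}.\tag{1}$$

Here $N_k^{\rm lost}$ is the expected number of auctions lost in segment k under optimal bidding, $q_k$ is their conversion rate, and $s_k$ is the segment's share of an additional dollar of budget. Each segment thus costs one binomial standard deviation of the conversions in its *lost* auctions, discounted by $\sqrt{1-s_k}$. The discount arises because a budget makes the common scale of the lifts irrelevant.

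For some price distributions, no strategy improves on (1). For others, occasional bids far from the optimum reduce regret by an arbitrarily large factor.

We first review related work and then present the model and algorithm. Next, we state the bounds and give two examples. All proofs are in the Appendix.

## Background and Related Literature

### Bidding for Incremental Value

Lewis and Wong (2018) use randomized bids as instruments for exposure, and Johnson, Lewis, and Nubbemeyer (2017) gain precision by discarding users whose exposure an experiment cannot change. Our estimators use both ideas. Kallus (2018) studies bandits whose arms are instruments.

Waisman, Nair, and Carrion (2025) learn lifts and bids together, assuming that outcomes are conditionally independent of competing bids. Under the same assumption, Hu et al. (2026) bound regret in budget-constrained first-price auctions. The closest second-price result is that of Wen et al. (2026), who establish the rate √(dN), up to logarithms, for d-dimensional linear lifts. They allow more general contexts and price distributions than we do. They have no budget, do not treat selection through competing bids, and do not identify the constant.

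### Learning When the Best Decision Is Uninformative

Square-root regret arises in pricing when the optimal price reveals little about demand (Broder and Rusmevichientong 2012). Keskin and Zeevi (2014) connect regret to price dispersion through the van Trees inequality (Gill and Levit 1995), and our lower bound builds on their approach. A recent preprint also studies sharp constants for uninformative optimal policies ("Information-Exploration Trade-off" 2026).

Pairing a least favorable alternative with an optimal experiment follows Graves and Lai (1997). We also use score projection (Bickel et al. 1993) and constant-step pacing (Balseiro and Gur 2019). Simchi-Levi and Wang (2023) study the trade-off between regret and estimation in bandits.

We contribute what is, to our knowledge, the first exact regret constant for learning lift in auctions. It accounts for a hard budget, censored prices, and an unknown confounding function.

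## Problem Setup and Proposed Algorithm

### Defining the Advertiser's Problem

The advertiser has budget B = ρN for N i.i.d. auctions. Auction n belongs to an observed segment $z_n\in\{1,\dots,K\}$, where segment k has probability $p_k$. Given k, the highest competing bid $w_n$ has density $f_k$ on [0,1], distribution function $F_k$, and survival function $\bar F_k=1-F_k$.

The advertiser bids $b_n\in[0,1]$, receives $x_n=1(b_n>w_n)$, and pays $c_n=x_nw_n$. A conversion $Y_n\in\{0,1\}$ occurs with probability

$$m_k(w_n)+\tau_kx_n.$$

The dependence of the baseline $m_k$ on price represents competitors' private information. The advertiser observes $x_n$, $c_n$, and $Y_n$.

The vector of lifts τ lies in the column space of a known K × d matrix Z of rank d. Taking Z to be the identity leaves lifts unrestricted, while other choices make them linear in segment attributes.

A *market* is M = (p, τ, f, m), all unknown to the advertiser. Its optimal multiplier and bids satisfy

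$$b_k^*=\tau_k/\lambda^*,\qquad \sum_kp_k\int_0^{b_k^*}wf_k(w)\,dw=\rho.\tag{2}$$

Fix a known γ > 0. The class $\mathcal M$ contains the markets in which, for every k,

- $p_k>\gamma$, $\tau_k>\gamma$, and $\gamma<b_k^*<1-\gamma$;
- $\gamma<f_k<1/\gamma$ and $\gamma<m_k<1-\gamma-\tau_k$;
- $f_k$ and $m_k$ have Lipschitz constants less than 1/γ.

The distance ‖M − M′‖ is the largest difference between components, using the supremum norm for functions.

A strategy may randomize and may depend on N, but it may never exceed the budget. It may withdraw permanently, after which its bids count as zero and it observes nothing.

Following Tunuguntla and Hoban, regret $R_N(M)$ is the expected value of an oracle minus $\mathbb E\sum_n\tau_{z_n}x_n$. The oracle knows all lifts, segments, and prices in advance and solves the fractional knapsack problem.

The advertiser also reports a final estimate $\hat\tau$. For a fixed positive semidefinite matrix Q, its risk is

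$$\mathcal R_N(M)=R_N(M)+N\,\mathbb E\,(\hat\tau-\tau)^\top Q(\hat\tau-\tau).$$

Setting Q = 0 gives regret alone. For a sequence of strategies, define

$$\underline r(M)=\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \sup_{M'\in\mathcal M:\ \|M'-M\|\le\delta}\frac{\mathcal R_N(M')}{\sqrt N},$$

and define $\bar r(M)$ with lim sup in place of lim inf.

### Motivating the Algorithm

**The cost of a bid.** When spending is charged at the rate λ*, bidding b in segment k loses

$$\ell_k(b)=\lambda^*\int_{b_k^*}^b(w-b_k^*)f_k(w)\,dw.$$

This lies between two positive multiples of $(b-b_k^*)^2$.

**The cost of an estimation error.** Let A be diagonal with entries $A_k=p_kf_k(b_k^*)$. If τ changes by θ, differentiating (2) shows that the bids become

$$b(\theta)=b^*+\frac{\Pi\theta}{\lambda^*}+O(|\theta|^2),\qquad \Pi\theta=\theta-b^*\frac{b^{*\top}A\theta}{b^{*\top}Ab^*}.\tag{3}$$

To second order, an error θ therefore costs $\theta^\top H\theta$ per auction, where $H=\Pi^\top A\Pi/(2\lambda^*)$. Its diagonal entries are

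$$H_{kk}=\frac{A_k(1-s_k)}{2\lambda^*},\qquad s_k=\frac{A_kb_k^{*2}}{\sum_iA_ib_i^{*2}}.$$

Write W = H + Q.

**The information in a bid.** Fix a segment and drop its subscript. A win at price w with outcome y has density $g_y(w)$, and a loss at bid b with outcome y has probability $G_y(b)$, where

$$g_1=(m+\tau)f,\quad g_0=f-g_1,\quad G_1(b)=\int_b^1(g_1-\tau f),\quad G_0=\bar F-G_1.$$

Let $q(b)=G_1(b)/\bar F(b)$ and $\sigma^2(b)=\bar F(b)q(b)(1-q(b))$.

Now raise τ by θ and each $g_y$ by $\theta a_y$, where $a=(a_0,a_1)$ belongs to

$$\mathcal H=\Big\{a\in L^2[0,1]^2:\ \int_0^1(a_0+a_1)=0\Big\}.$$

At θ = 0, the derivatives of $G_1$ and $G_0$ are

$$U_1(b)=\int_b^1[a_1-\tau(a_0+a_1)-f],\qquad U_0(b)=\int_b^1[a_0+\tau(a_0+a_1)+f].$$

The Fisher information about θ from bid b is thus

$$J_a(b)=\sum_{y=0}^1\left[\int_0^b\frac{a_y^2}{g_y}+\frac{U_y(b)^2}{G_y(b)}\right],$$

with the last term read as zero at b = 1. Define

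$$\kappa=\inf\{\kappa':\text{ some }a\in\mathcal H\text{ has }J_a(b)\le\kappa'\ell(b)\text{ for all }b\in[0,1]\},\qquad \kappa^\circ=\frac{2f(b^*)}{\lambda^*\sigma^2(b^*)}.$$

The number κ is the information that a unit of regret buys against the best-concealed change in lift. The number κ° is the corresponding rate for bids close to b*. The Appendix shows that κ° ≤ κ < ∞.

Balancing the cost of information against the cost of error gives

$$\Gamma(M)=\inf_{I_1,\dots,I_K>0}\left\{\sum_k\frac{I_k}{\kappa_k}+\operatorname{tr}\Big[WZ\big(Z^\top\operatorname{diag}(I)Z\big)^{-1}Z^\top\Big]\right\}.\tag{4}$$

Define Γ°(M) in the same way with $\kappa_k^\circ$ in place of $\kappa_k$. When Z is the identity, $\Gamma=2\sum_k\sqrt{W_{kk}/\kappa_k}$.

### The Algorithm

An *experiment* consists of a finitely supported distribution ξ of test bids and two square-integrable functions φ and χ of (b, min(w,b)). They must be balanced, meaning that for almost every w,

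$$\bar\varphi(w):=\sum_b\xi(b)\varphi(b,\min(w,b))=0,$$

and likewise $\bar\chi(w)=0$. Since $\mathbb E[Y-\tau x\mid b,w]=m(w)$, the statistic φ·(Y − τx) + χ has mean zero in every market. Thus φ is an instrument. Write V for the variance of this statistic, Δ = E[φx], and $\ell(\xi)=\sum_b\xi(b)\ell(b)$.

A *plan* specifies an experiment and a size $\nu_k>0$ for each segment, together with a K × K pooling matrix Ψ satisfying ΨZ = Z. Its *cost* at a market is

$$\sum_k\nu_k\ell_k(\xi_k)+\operatorname{tr}\left[W\Psi\operatorname{diag}\Big(\frac{V_k}{\nu_k\Delta_k^2}\Big)\Psi^\top\right].\tag{5}$$

The plan is *j-eligible* at that market if Ψ has operator norm at most j and, in every segment,

$$1/j\le\nu\le j,\qquad |\Delta|\ge1/j,\qquad \sum_b\xi(b)\int_0^1(\varphi^2+\chi^2)\,dw\le j.$$

Let $\epsilon_N=N^{-1/7}$. For a tuning integer j, the algorithm has three stages.

1. **Pilot.** Alternate bids of 0 and 1 for $\lceil N^{9/20}\rceil$ auctions. Estimate p by frequencies, τ by differences in means, and f and m + τ by histograms with bin width of order $N^{-3/20}$. From a fixed countable dense subset of $\mathcal M$, select a market $\tilde M$ whose distance to these estimates is within 1/N of the infimum. Tildes denote its quantities.

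2. **Experiment.** Among plans that are j-eligible at $\tilde M$, choose one whose cost there is within 1/j of the infimum. During the next $\lceil N^{3/5}\rceil$ auctions, give the first $n_k=\lceil\nu_k\sqrt N\rceil$ arrivals of segment k independent bids from $\xi_k$. Bid $\tilde b_k^*$ on its other arrivals. From the test auctions, compute
$$\tilde\tau_k+\frac1{n_k\tilde\Delta_k}\sum\big[\varphi_k\cdot(Y-\tilde\tau_kx)+\chi_k\big].\tag{6}$$
Clip this to $\tilde\tau_k\pm2\epsilon_N$, or use $\tilde\tau_k$ if too few auctions arrived. Multiply the resulting vector by Ψ, clip its entries to [0,1], and report it as $\hat\tau$.

3. **Pacing.** Let ρ′ be the budget remaining per auction at the start of this stage, and initialize $u=1/\tilde\lambda^*$. Bid $u\hat\tau_k$, clipped to [γ/2, 1 − γ/2], and after each auction update
$$u\leftarrow u+N^{-4/7}(\rho'-c_n).$$
Withdraw when less than one unit of budget remains.

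## Analysis

Throughout, C and c denote positive constants that do not depend on N.

### Oracle and Regret

Let $L_N=\mathbb E\sum_n\ell_{z_n}(b_n)$.

**Lemma 1.** *The following hold uniformly over $\mathcal M$.*

*(i) Every strategy satisfies $R_N\ge L_N-C\log N$.*

*(ii) Suppose a rule that ignores the budget bids at least γ/2 whenever n > B − 1. If it is made to withdraw when less than one unit remains, its regret is at most $L_N+C\,\mathbb E|\sum_nc_n-B|+C$, where these terms refer to the unstopped rule.*

Lemma 1 reduces the comparison with perfect foresight to an accounting of bid errors.

### Proving the Lower Bound

**Theorem 1.** *For every $M\in\mathcal M$, every sequence of strategies satisfies $\underline r(M)\ge\Gamma(M)$.*

Theorem 1 covers Thompson sampling with any prior and any pacing rule. It applies even when M has constant baselines, because confounded markets lie arbitrarily close to M.

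### Proving Attainability

**Lemma 2.** *Fix a segment of a market in $\mathcal M$. For every 0 < κ′ < κ, some experiment has V > 0 and $\Delta^2/V>\kappa'\ell(\xi)$.*

**Lemma 3.** *Fix j, and suppose Stage 2 always selects a plan that is j-eligible at $\tilde M$. Then $\mathcal R_N(M)/\sqrt N$ is at most o(1) plus the supremum, over $\|\tilde M-M\|\le\epsilon_N$, of the selected plan's cost at $\tilde M$. The error is uniform over $M\in\mathcal M$.*

**Theorem 2.** *If $j=j_N\to\infty$ slowly enough, the algorithm satisfies $\bar r(M)\le\Gamma(M)$ simultaneously for all $M\in\mathcal M$.*

Theorems 1 and 2 identify Γ(M) as the exact constant. Confounding accounts for all of it. If baselines were known to be constant, Stage 2 could omit its test bids and compare won with lost auctions. Its mean squared error would be $O(N^{-3/5})$, and the proof of Lemma 3 would give risk o(√N).

The theorems also price measurement. With one segment, H = 0 and the budget alone determines the bid, so the constant for regret is zero. Placing weight Q on the reported lift raises the constant to $2\sqrt{Q/\kappa}$.

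### Establishing the Price of Convergence

For η > 0, count the auctions before withdrawal in which $|b_n-b^*_{z_n}|>\eta$. Call a sequence of strategies *convergent* if, for each η, this count divided by √N tends to zero in probability, uniformly over $\mathcal M$. A uniform high-probability bound of order $\sqrt{\log(N)/n}$ on bid errors implies convergence. That is the form of guarantee Tunuguntla and Hoban give for their multiplier.

**Theorem 3.** *For every $M\in\mathcal M$, every convergent sequence satisfies $\underline r(M)\ge\Gamma^\circ(M)$. One convergent sequence satisfies $\bar r(M)\le\Gamma^\circ(M)$ for all $M\in\mathcal M$. When Z is the identity and Q = 0,*

$$\Gamma^\circ(M)=\sum_k\sigma_k(b_k^*)\sqrt{p_k(1-s_k)}.$$

This is Equation (1). The next result compares the two constants.

**Theorem 4.** *Fix a segment of a market in $\mathcal M$.*

*(i) With q = q(b\*),*

$$\kappa\ge\frac1{\lambda^*\,\mathbb E[w-b^*\mid w>b^*]\,(q+\tau)(1-q-\tau)}.$$

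*(ii) Suppose m is constant and 2m + τ ≤ 1. Let $t(w)=1-\bar F(w)/\bar F(b^*)$. Then κ = κ° if*

$$\frac{f(w)}{f(b^*)}\le\begin{cases}(1-t(w))^3,&w<b^*,\\ 1/(1+t(w)),&w>b^*.\end{cases}$$

## Stylized Examples

Take K ≥ 2 identical, equally likely segments with constant baseline m and 2m + τ ≤ 1. Let Z be the identity and Q = 0. In each example, choose ρ to produce the stated bid and take γ small enough.

**Convergence can be free.** Let $f(w)=10e^{-\min(10w,9)}$ and 0 < b* ≤ .8. On [0, .9], the ratio f(w)/f(b*) equals 1 − t(w), and above .9 it is at most 1/e. Theorem 4(ii) applies, so

$$\Gamma=\Gamma^\circ=\sqrt{(K-1)\bar F(b^*)\,m(1-m)}.$$

With ten segments, ten million auctions, a 10% win rate, and m = .001, the leading term is about 284 conversions.

**Convergence can be arbitrarily costly.** Let $f(w)=\alpha+4(1-\alpha)|w-\tfrac12|$, with 0 < α < 1 and b* = 1/2. Then κ° is proportional to α, while Theorem 4(i) bounds κ below independently of α. Hence $\Gamma^\circ/\Gamma=\sqrt{\kappa/\kappa^\circ}\ge c/\sqrt\alpha$. When few competing bids lie near the optimum, small bid changes alter too few exposures to be useful.

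## Conclusion

In the markets studied here, a budget-constrained advertiser can learn lifts despite private information with regret of order √N, and Equation (4) gives the best possible constant. Attaining it may require about √N bids that stay far from the optimum.

The results have limitations. They are asymptotic, and we make no claim that the optimal plan can be computed efficiently. We do not determine the constant achieved by Thompson sampling itself. Continuous attributes, lifts that vary with the competing bid, and competitors that react to experiments are outside the model.

## Appendix: Proofs

### Preliminary Facts About κ

Call a ∈ 𝓗 a *disguise* if $J_a(b^*)=0$. Equivalently, a vanishes on [0, b*] and $\int a_1=-\int a_0=\bar F(b^*)$. Every a that is feasible in the definition of κ is a disguise. If a disguise vanishes on [0,b], then

$$J_a(b)=\frac{(F(b)-F(b^*))^2}{\sigma^2(b)}.\tag{7}$$

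Dividing by ℓ(b) and letting b ↑ b* gives κ ≥ κ°.

Because $G_y(b)\ge c(1-b)$, the Cauchy–Schwarz inequality shows that each $J_a$ is bounded and that

$$\sup_b\big|\sqrt{J_a(b)}-\sqrt{J_{a'}(b)}\big|\le C\|a-a'\|_2.\tag{8}$$

Applying (7) to a disguise that vanishes near b* now gives κ < ∞.

**Smoothing.** *For each ε > 0, some Lipschitz disguise vanishes on $[0,b^*+\eta_0]$ for some $\eta_0>0$ and satisfies $J_a\le(1+\varepsilon)\kappa\ell$.*

Start with $J_a\le(1+\varepsilon/2)\kappa\ell$, which implies $\int_{b^*}^b|a|^2\le C(b-b^*)^2$. Let b′ = (1 + b*)/2. Remove the part of each $a_y$ on $[b^*,b^*+\eta_0]$ and spread its integral uniformly over [b′,1].

For b* < b ≤ b′, the integrals of $a_y^2/g_y$ do not increase. Each $U_y(b)$ changes by at most

$$C\min(b-b^*,\eta_0)^{3/2}\le C\sqrt{\eta_0\,\ell(b)}.$$

For b > b′, ℓ is bounded below, and by (8), $\sqrt{J_a}$ changes by $O(\eta_0)$. A small $\eta_0$ therefore gives $J_a\le(1+3\varepsilon/4)\kappa\ell$.

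Finally, approximate in $L^2$ by Lipschitz functions with the same integrals that vanish on $[0,b^*+\eta_0]$. Equation (7) controls that interval, and (8) controls the rest. ∎

### Proof of Lemma 1

Let $\mathcal L(\lambda)=\lambda B+\sum_n(\tau_{z_n}-\lambda w_n)^+$. By linear programming duality, the oracle obtains $\min_{\lambda\ge0}\mathcal L(\lambda)$. For any bidding rule,

$$\mathbb E\mathcal L(\lambda^*)-\mathbb E\sum_n\tau_{z_n}x_n=L_N+\lambda^*\mathbb E\Big(B-\sum_nc_n\Big).\tag{9}$$

(i) Set $\delta=C\sqrt{\log(N)/N}$ with C large. The derivatives of $\mathcal L$ at λ* − δ and λ* + δ are sums of bounded independent terms. Their means are respectively negative and positive, and both are of order Nδ. By Hoeffding's inequality, the derivatives have those signs and that order with probability $1-O(N^{-2})$.

On this event, convexity gives $\mathcal L(\lambda^*)-\min\mathcal L\le CN\delta^2$. Otherwise the difference is O(N). Its expectation is thus O(log N), and the last term in (9) is nonnegative.

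(ii) Let T be the last auction before withdrawal. After T, the unstopped rule has conditional expected cost at least c per auction. Its total cost after T is at most $(\sum_nc_n-B+1)^+$. Hence

$$\mathbb E(N-T)\le C\,\mathbb E\Big|\sum_nc_n-B\Big|+C.$$

Withdrawal loses at most N − T in value, so (9) gives the claim. ∎

### Proof of Theorem 1

**Step 1: A prior on nearby markets.** Fix ε > 0 and a large D, and let $h=DN^{-1/4}$. In each segment, take a smoothed disguise a and let $e=a_1/\bar F(b^*)$, so that ∫e = 1.

For $t\in[-h,h]^d$ and $\zeta\in[-h,h]^K$, set θ = Zt. Give segment k the lift $\tau_k+\theta_k$ and the densities

$$g_1+\theta_ka_1+\zeta_ke,\qquad g_0+\theta_ka_0-\zeta_ke.$$

For large N, these markets belong to $\mathcal M$ and lie within O(h) of M. Their price densities are unchanged on $[0,b_k^*+\eta_0]$, so their optimal bids are b(θ) from (3).

For $b\le b_k^*+\eta_0$, the densities of winning observations are also unchanged, while $G_1(b)$ becomes

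$$G_1(b)+\theta_k\big(F_k(b)-F_k(b_k^*)\big)+\zeta_k,\tag{10}$$

and $G_0(b)$ changes by the opposite amount.

Give the coordinates of (t,ζ) independent prior densities $h^{-1}\cos^2(\pi\,\cdot/2h)$. All expectations in this proof include the prior. By Lemma 1, it suffices to bound $L_N$ plus the reporting loss. We may assume that $L_N\le(\Gamma^\circ+1)\sqrt N$, since otherwise there is nothing to prove.

**Step 2: Separating experimentation from estimation.** Regard the strategy as choosing a bid $b_{nk}$ for each segment before it sees $z_n$. Fix η < min(η₀, γ), small in terms of ε. Call $b_{nk}$ *near* if it is within η of $b_k^*$, and *far* otherwise. The expected number of far bids is O(√N).

Let $\bar b_k$ be the mean of the near bids for segment k, projected onto $[b_k^*-N^{-1/8},b_k^*+N^{-1/8}]$. If there are none, set $\bar b_k=b_k^*$. This interval contains $b_k(\theta)$, so the cross term in the expansion of the square is nonnegative:

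$$\sum_{\rm near}(b_{nk}-b_k(\theta))^2\ge\sum_{\rm near}\big[(b_{nk}-\bar b_k)^2+(\bar b_k-b_k(\theta))^2\big].$$

Writing $\ell_k^\theta$ for the loss in the perturbed market, define

$$X_k=p_k\,\mathbb E\Big[\sum_{\rm far}\ell_k^\theta(b_{nk})+\frac{\lambda^*f_k(b_k^*)}2\sum_{\rm near}(b_{nk}-\bar b_k)^2\Big].$$

Near bids satisfy $\ell_k^\theta(b)\ge(1-\varepsilon)\lambda^*f_k(b_k^*)(b-b_k(\theta))^2/2$. Also, $(\bar b_k-b_k(\theta))^2\le4N^{-1/4}$, so adding this term for the far bids changes the expected total by $O(N^{1/4})$. Therefore,

$$L_N\ge(1-\varepsilon)\Big[\sum_kX_k+\frac{N\lambda^*}2\sum_kA_k\,\mathbb E(\bar b_k-b_k(\theta))^2\Big]-o(\sqrt N).$$

Let $\mathcal D$ denote all observations together with the strategy's random seed. Let Σ be the expected posterior covariance of t. Both $\bar b$ and $\hat\tau$ are functions of $\mathcal D$, and posterior means minimize quadratic loss. Using (3),

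$$\mathbb E\mathcal R_N\ge(1-\varepsilon)\Big[\sum_kX_k+N\operatorname{tr}(WZ\Sigma Z^\top)\Big]-o(\sqrt N).\tag{11}$$

**Step 3: An information inequality in a data-dependent direction.** Put $r_k=F_k(b_k^*)-F_k(\bar b_k)$. This is a function of $\mathcal D$ and is $O(N^{-1/8})$. For $v\in\mathbb R^d$, let

$$\partial_v=\sum_iv_i\frac{\partial}{\partial t_i}+\sum_kr_k(Zv)_k\frac{\partial}{\partial\zeta_k}.$$

By (10), moving in this direction leaves the distribution of observations at bid $\bar b_k$ unchanged.

Let ϖ be the posterior density, and define the vector S by $v^\top S=\partial_v\log\varpi$. Given $\mathcal D$, the direction is fixed, and ϖ and its gradient vanish on the boundary of the cube. Integration by parts gives

$$\mathbb E\big[(t-\mathbb E[t\mid\mathcal D])S^\top\big]=-\mathrm{Id},\qquad \mathbb E(v^\top S)^2=-\mathbb E\,\partial_v^2\log\varpi.$$

The first identity and the matrix Cauchy–Schwarz inequality imply

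$$\Sigma\succeq(\mathbb ESS^\top)^{-1}.\tag{12}$$

We now evaluate the second identity. Because $|r_k|\le1$, the prior contributes at most $\pi^2(|v|^2+|Zv|^2)/h^2\le C_Z|Zv|^2/h^2$, where $C_Z$ depends only on Z.

For an auction in segment k, let $P_n$ be the likelihood of its observation given the bid. Let $\psi_n$ and $\omega_n$ be the derivatives of $\log P_n$ in $\theta_k$ and $\zeta_k$. They are uniformly bounded, because a and e are bounded and $G_y(b)\ge c(1-b)$.

The likelihood is affine in $\zeta_k$, with a coefficient independent of $\theta_k$. Hence

$$-\partial_v^2\log P_n=(Zv)_k^2\left[(\psi_n+r_k\omega_n)^2-\frac{\partial^2P_n/\partial\theta_k^2}{P_n}\right].$$

The last fraction does not involve $r_k$, and it has mean zero because $P_n$ integrates to one.

For a fixed number r, let $J_k(b;r)$ be the mean of $(\psi+r\omega)^2$ at bid b in the perturbed market. The sums of $\psi_n^2$, $\psi_n\omega_n$, and $\omega_n^2$ over segment k differ from their sums of conditional means by martingales with bounded increments. The first martingale has mean zero. The other two have expected absolute value O(√N) and are multiplied by $2r_k$ and $r_k^2$. Consequently,

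$$\mathbb E\sum_{n:z_n=k}(\psi_n+r_k\omega_n)^2=p_k\,\mathbb E\sum_nJ_k(b_{nk};r_k)+O(N^{3/8}),\tag{13}$$

where both sums end at withdrawal.

**Step 4: Charging information to regret.** For near bids, (10) gives, for small η and large N,

$$J_k(b;r_k)=(1+o(1))\frac{(F_k(b)-F_k(\bar b_k))^2}{\sigma_k^2(b)}\le(1+2\varepsilon)\kappa_k^\circ\,\frac{\lambda^*f_k(b_k^*)}2(b-\bar b_k)^2.\tag{14}$$

For far bids, $J_k(b;r_k)\to J_a(b)$ and $\ell_k^\theta(b)\to\ell_k(b)$ uniformly, and $\ell_k$ is bounded away from zero. Thus $J_k(b;r_k)\le(1+2\varepsilon)\kappa_k\ell_k^\theta(b)$ for large N.

Since $\kappa_k^\circ\le\kappa_k$, expression (13) is at most $(1+2\varepsilon)\kappa_kX_k+o(\sqrt N)$. It follows that $\mathbb ESS^\top\preceq\sqrt N\,Z^\top\operatorname{diag}(I)Z$, where

$$I_k=(1+2\varepsilon)\kappa_kX_k/\sqrt N+C_Z/D^2+o(1).$$

Substituting this into (12) and (11), and comparing with (4), yields

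$$\frac{\mathbb E\mathcal R_N}{\sqrt N}\ge\frac{1-\varepsilon}{1+2\varepsilon}\,\Gamma(M)-\frac{C_Z}{D^2}\sum_k\frac1{\kappa_k}-o(1).$$

The prior is eventually supported in any fixed neighborhood of M. Let N → ∞, then D → ∞, and then ε → 0. ∎

### Proof of Lemma 2

**Choosing the bids.** The sets $\{a\in\mathcal H:J_a(b)\le\kappa'\ell(b)\}$ are closed and convex, and their intersection over b is empty. The set for b = 1 is bounded and hence weakly compact. Therefore, some finite collection of bids, including 1, already has empty intersection.

The maximum of $J_a(b)-\kappa'\ell(b)$ over these bids is convex, continuous, and coercive in a. It thus attains a minimum δ > 0.

Consider the convex set of vectors that dominate $(J_a(b)-\kappa'\ell(b))_b$ for some a. It is disjoint from the set of vectors with all entries below δ. A separating hyperplane gives a probability vector ξ with

$$I:=\inf_a\sum_b\xi(b)J_a(b)\ge\kappa'\ell(\xi)+\delta.$$

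**Choosing the instrument.** Draw the bid from ξ. Let $S_a$ equal $a_Y(w)/g_Y(w)$ on a win and $U_Y(b)/G_Y(b)$ on a loss. It has mean zero, its second moment is $\sum_b\xi(b)J_a(b)$, and $S_a-S_0$ is linear in a.

Let S be the component of $S_0$ orthogonal to all these differences. Then $\mathbb ES=0$ and $\mathbb ES^2=\mathbb ESS_0=I$. Because Y is binary, we can write S = φ·(Y − τx) + χ with square-integrable φ and χ.

Substituting the definitions of $U_0$ and $U_1$ gives, for every a ∈ 𝓗,

$$0=\mathbb E\,S(S_a-S_0)=\sum_y\int_0^1a_y(w)\big[(y-\tau)\bar\varphi(w)+\bar\chi(w)\big]\,dw.$$

The bracket must therefore equal one constant for both values of y and almost all w. Hence $\bar\varphi=0$ and $\bar\chi$ is constant. That constant is $\mathbb ES=0$, so the experiment is balanced.

Finally, $I=\mathbb ESS_0=-\mathbb E[\varphi\cdot(1-x)]=\Delta$, and V = I. Thus Δ²/V = I. ∎

### Proof of Lemma 3

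Constants in this proof may depend on j.

**Pilot.** The histograms have bias $O(N^{-3/20})$, and each bin has an expected count of order $N^{3/10}$. By Bernstein's inequality, all estimation errors are $O(N^{-3/20}\sqrt{\log N})$ with probability $1-O(N^{-2})$. On that event, $\|\tilde M-M\|\le\epsilon_N$ for large N.

With probability $1-O(N^{-2})$, Stage 2 also has enough arrivals from every segment. The exceptional events contribute o(1) to the risk. We therefore condition on a pilot and on Stage 2 segments outside those events. The pilot's loss is $O(N^{9/20})$.

The quantities λ*, b*, W, $\ell_k(\xi_k)$, $V_k$, and $\Delta_k$ are Lipschitz in the market, uniformly over plans satisfying the eligibility bounds. The selected plan's costs at M and $\tilde M$ thus differ by $O(\epsilon_N)$.

**Experiment.** The loss in this stage is $\sqrt N\sum_k\nu_k\ell_k(\xi_k)+O(N^{3/5}\epsilon_N^2)$.

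The estimates (6) are conditionally independent across segments. Each has bias

$$(\tilde\tau_k-\tau_k)(1-\Delta_k/\tilde\Delta_k)=O(N^{-2/7})$$

and variance $(V_k+o(1))/(\nu_k\Delta_k^2\sqrt N)$.

Clipping does not increase squared error. It acts only when the error exceeds $\epsilon_N$, so it changes the mean by $O(N^{-1/2}/\epsilon_N)=o(N^{-1/4})$. Cross moments between segments are therefore $o(N^{-1/2})$.

Since Ψτ = τ, we have $|\hat\tau-\tau|=O(\epsilon_N)$, and the final clipping to [0,1] is inactive. Moreover,

$$\sqrt N\,\mathbb E(\hat\tau-\tau)^\top W(\hat\tau-\tau)\le\operatorname{tr}\Big[W\Psi\operatorname{diag}\Big(\frac{V_k}{\nu_k\Delta_k^2}\Big)\Psi^\top\Big]+o(1).\tag{15}$$

**Pacing.** Condition on the first two stages and consider the unstopped rule. We have $\rho'-\rho=O(N^{-2/5})$. The expected cost $\bar c(u)$ is nondecreasing, and its slope is bounded below on a fixed neighborhood of 1/λ*. Hence some $u^\circ=1/\lambda^*+O(\epsilon_N)$ satisfies $\bar c(u^\circ)=\rho'$ and

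$$(\bar c(u)-\rho')\operatorname{sign}(u-u^\circ)\ge c\min(|u-u^\circ|,1).$$

Let $\mu=N^{-4/7}$. Write $u_i$ for the multiplier after i updates, and set $\Phi_i=\cosh(u_i-u^\circ)-1$. Taylor's theorem and the inequality $\min(|y|,1)|\sinh y|\ge\cosh y-1$ give

$$\mathbb E\Phi_{i+1}\le(1-c\mu+\mu^2)\,\mathbb E\Phi_i+\mu^2.$$

Thus $\mathbb E(u_i-u^\circ)^2\le C[\epsilon_N^2(1-c\mu/2)^i+\mu]$. Summing this bound and telescoping the updates, we obtain

$$\sum_i\mathbb E(u_i-u^\circ)^2=O(N^{3/7}),\qquad \mathbb E\Big|\sum_nc_n-B\Big|=\frac{\mathbb E|u_{\rm last}-u_0|}{\mu}=O(N^{3/7}).\tag{16}$$

As in (3),

$$u^\circ\hat\tau-b^*=\Pi(\hat\tau-\tau)/\lambda^*+O(\epsilon_N^2+N^{-2/5}),$$

and the remainder is $o(N^{-1/4})$. Bidding $u^\circ\hat\tau$ throughout would therefore lose at most $N\,\mathbb E(\hat\tau-\tau)^\top H(\hat\tau-\tau)+o(\sqrt N)$, which is O(√N).

Because $\sqrt{\ell_k}$ is Lipschitz, Minkowski's inequality and (16) give the same bound for the actual bids. Adding the three stages and the reporting loss, and applying (15) and Lemma 1(ii), completes the proof. ∎

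### Proof of Theorem 2

An eligible plan exists for j ≥ 4. Use bids 0 and 1 with equal probability, with φ equal to −2 and 2 respectively, χ = 0, ν = 1, and Ψ the identity. Choose $j_N\to\infty$ slowly enough that the uniform error in Lemma 3 still tends to zero.

Fix M and ε > 0. Choose a nearly minimizing vector I in (4), and choose experiments from Lemma 2 with each $\kappa_k'$ close to $\kappa_k$. Set

$$\nu_k=I_kV_k/\Delta_k^2,\qquad \Psi=Z\big(Z^\top\operatorname{diag}(I)Z\big)^{-1}Z^\top\operatorname{diag}(I).\tag{17}$$

Then $\nu_k\ell_k(\xi_k)\le I_k/\kappa_k'$, and the trace in (5) equals the trace in (4). The plan can thus be made to cost less than Γ(M) + ε at M.

By continuity, the same cost bound holds on a neighborhood of M, where the plan is also eligible for all large j. The selected plan costs at most $1/j_N$ more. Lemma 3 gives $\bar r(M)\le\Gamma(M)+\varepsilon$. ∎

### Proof of Theorem 3

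**Lower bound.** Use the prior and the threshold η from Theorem 1. By convergence, there is a sequence $t_N=o(\sqrt N)$ such that the number of far bids submitted before withdrawal exceeds $t_N$ with probability o(1).

Modify the strategy so that, once this happens, it bids b*(M) in all remaining auctions and reports τ(M). This increases $L_N$ plus the reporting loss by at most $o(1)\cdot O(Nh^2)=o(\sqrt N)$. The modified rule may exceed the budget. That is harmless, because the proof of Theorem 1 uses feasibility only to pass from regret to $L_N$, which we do before modifying.

Far bids now contribute o(√N) to (13), since the scores are bounded. By (14), the rest of the argument holds with $\kappa_k^\circ$ in place of $\kappa_k$.

**Upper bound.** Let $\delta=j^{-1/4}$, and restrict Stage 2 to plans whose test bids lie within δ of $\tilde b_k^*$. In the following construction, all quantities refer to one segment of $\tilde M$.

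Let b′ = b* − δ. Bid b′ with probability δ and b* otherwise. Set

$$\varphi=-\frac{1(w\ge b')}{\delta}\ \text{ at bid }b',\qquad \varphi=\frac{1(w\ge b')}{1-\delta}\ \text{ at bid }b^*,\qquad \chi=-q(b')\varphi.$$

These functions are observable and balanced, and

$$\Delta=F(b^*)-F(b'),\qquad V=\sigma^2(b')/\delta+O(1),\qquad \ell(\xi)=\delta\,\ell(b').$$

Hence $\Delta^2/(V\ell(\xi))\to\kappa^\circ$ uniformly over markets.

For fixed I, Equation (17) gives $\nu_k$ of order $j^{3/4}$, so the plan is eligible for large j. Since κ° and W are continuous in the market, the argument for Theorem 2 gives $\bar r(M)\le\Gamma^\circ(M)$.

It remains to check convergence. Fix η > 0. The pilot has o(√N) auctions. With probability tending to one, every Stage 2 bid is within η of the optimum. By (16), Stage 3 has o(√N) other bids in expectation, provided $j_N$ grows slowly enough.

The closed form follows by substituting $H_{kk}$ and $\kappa_k^\circ$ into $2\sum_k\sqrt{H_{kk}/\kappa_k^\circ}$. ∎

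### Proof of Theorem 4

Write $\bar F_*=\bar F(b^*)$.

(i) A disguise has $|\int_{b^*}^1a_y|=\bar F_*$. By Cauchy–Schwarz,

$$J_a(1)\ge\sum_y\frac{\bar F_*^2}{\int_{b^*}^1g_y}=\frac{\bar F_*}{(q+\tau)(1-q-\tau)}.$$

Divide by $\ell(1)=\lambda^*\bar F_*\,\mathbb E[w-b^*\mid w>b^*]$.

(ii) Take the disguise $a_1=-a_0=2t(w)f(w)1(w>b^*)$, and let $c_0=\bar F_*/(m(1-m))$. The hypothesis 2m + τ ≤ 1 gives (m + τ)(1 − m − τ) ≥ m(1 − m).

Write t = t(b). For t > 0, we have $U_1(b)=\bar F_*t(1-t)$, so

$$J_a(b)\le c_0\big[\tfrac43t^3+t^2(1-t)\big]=c_0\big(t^2+t^3/3\big).$$

For t < 0, Equation (7) gives $J_a(b)=c_0t^2/(1-t)$.

The second derivatives of these two expressions in t are $2c_0(1+t)$ and $2c_0/(1-t)^3$. The second derivative of κ°ℓ in t is $2c_0f(b^*)/f(b)$, which by hypothesis is at least as large on each side. All three functions vanish at t = 0 together with their first derivatives. Hence $J_a\le\kappa^\circ\ell$ everywhere, and κ = κ°. ∎

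## References

Balseiro, Santiago R. and Yonatan Gur (2019), "Learning in Repeated Auctions with Budgets: Regret Minimization and Equilibrium," *Management Science*, 65 (9), 3952–68.

Bickel, Peter J., Chris A.J. Klaassen, Ya'acov Ritov, and Jon A. Wellner (1993), *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Broder, Josef and Paat Rusmevichientong (2012), "Dynamic Pricing Under a General Parametric Choice Model," *Operations Research*, 60 (4), 965–80.

Gill, Richard D. and Boris Y. Levit (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1 (1/2), 59–79.

Graves, Todd L. and Tze Leung Lai (1997), "Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains," *SIAM Journal on Control and Optimization*, 35 (3), 715–43.

Hu, Zihao, Yuxiao Wen, Yuan Yao, Jiheng Zhang, and Zhengyuan Zhou (2026), "Learning to Bid with Unknown Private Values in Budget-Constrained First-Price Auctions," arXiv:2605.09448.

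"Information-Exploration Trade-off Under Identification: Sharp Regret Constants and Probe-Variance Caps" (2026), arXiv:2612.11287.

Johnson, Garrett A., Randall A. Lewis, and Elmar I. Nubbemeyer (2017), "Ghost Ads: Improving the Economics of Measuring Online Ad Effectiveness," *Journal of Marketing Research*, 54 (6), 867–84.

Kallus, Nathan (2018), "Instrument-Armed Bandits," in *Proceedings of Algorithmic Learning Theory*.

Keskin, N. Bora and Assaf Zeevi (2014), "Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies," *Operations Research*, 62 (5), 1142–67.

Lewis, Randall A. and Jeffrey Wong (2018), "Incrementality Bidding and Attribution," working paper, also arXiv:2208.12809.

Simchi-Levi, David and Chonghuan Wang (2023), "Multi-Armed Bandit Experimental Design: Online Decision-Making and Adaptive Inference," in *Proceedings of AISTATS*.

Tunuguntla, Srinivas and Paul R. Hoban (2021), "A Near-Optimal Bidding Strategy for Real-Time Display Advertising Auctions," *Journal of Marketing Research*, 58 (1), 1–21.

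Waisman, Caio, Harikesh S. Nair, and Carlos Carrion (2025), "Online Causal Inference for Advertising in Real-Time Bidding Auctions," *Marketing Science*, also arXiv:1908.08600.

Wen, Yuxiao, Zihao Hu, Yanjun Han, Yuan Yao, and Zhengyuan Zhou (2026), "The (Marginal) Value of a Search Ad: An Online Causal Framework for Repeated Second-Price Auctions," arXiv:2605.01756.
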